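# Inferring an association network before its clusters can be found

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Normal-Block model groups $p$ variables into $q$ latent clusters and describes the dependencies between clusters by a Gaussian graphical model. Existing guarantees for this network require the clusters to be recovered first. We show that this is unnecessary, and we determine what unknown clusters cost when the covariance matrix has bounded norm. The local minimax rate is the known-cluster rate divided by $\lambda^m$, where $\lambda\le1$ is the signal-to-noise ratio of one variable and $m$ is an integer, the *tree index* of the model. In the usual spiked scaling, the network can be estimated consistently if and only if $n\gg p^{2m/(2m+1)}$, whereas no clustering beats chance while $n\ll p$. A linear-time estimator attains the rate, and the lower bound holds for all estimators. For a generic dense network, the index is the least $m$ such that there are $q$ rooted trees with at most $m$ edges, about $\log q/\log 2.956$. For sparse networks it depends on the topology and can reach $q-1$. A graph invariant determines it for every network up to a factor $q^{o(1)}$.

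## 1. Introduction

Networks with thousands of nodes are hard to estimate and to read. One remedy is to group the variables and draw the network between the groups. The Normal-Block model of Tous and Chiquet (2025) does so with one latent Gaussian variable per cluster. Its authors infer clusters and network jointly, so that each task can help the other. They assess network recovery by simulation with observed clusters, and ask whether some topologies are easier than others. This leaves open how much data the network requires when the clusters are unknown.

The available theory clusters first. Bunea et al. (2020) give minimax conditions for exact recovery of the clusters. Under such conditions, Eisenach et al. (2020) show that inference on the network proceeds as if the clusters were known. These results do not apply once the clusters cannot be recovered.

Moment methods need no clustering. For stochastic block models, they were developed by Bickel et al. (2011). When the $q$ blocks have distinct degrees, subgraphs on about $2q$ vertices identify the model (Celisse et al., 2012; Grzesik et al., 2023), and Gunderson et al. (2023) invert the densities of stars and double stars explicitly. Unequal degrees are also known to remove the detection threshold (Mossel and Xu, 2016). These works do not determine the smallest sample size at which the parameters can be estimated.

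Lower bounds are the harder part. For independent observations, the first identifying moment governs the sample complexity at low signal (Wu and Yang, 2020; Balanov et al., 2026). Here the rows share the unknown clustering, so the likelihood does not factorize. For tests between two such planted models, Rush et al. (2023) and Skeja et al. (2026), building on Schramm and Wein (2022), obtain bounds that apply to low-degree polynomials.

Here, we obtain the exact local minimax rate for the network under weak signal (Theorem 2.2). The network becomes estimable with polynomially fewer observations than the clusters, and polynomially more than it would need with known clusters. The key step is a total variation bound between two planted models, valid for all tests (Proposition 2.3). We then compute how the exponent depends on the network (Theorem 5.1).

Section 2 presents the model and the rate, Section 3 the estimator, and Section 4 its extension to zero-inflated data. Section 5 studies the network structure. All proofs are in the appendices.

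**Notations.** $\odot$ is the entrywise product, $\mathbf 1$ the vector of ones and $\|\cdot\|$ the Euclidean or Frobenius norm. $|T|$ is the number of edges of a tree $T$. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed parameters and trees, but not on $n$, $p$ or $s$.

## 2. Network inference under weak signal

### 2.1 The Normal-Block model

Fix $q\ge2$. The parameter is $\theta=(\alpha,\Omega)$, with $\alpha$ a positive probability vector and $\Omega=\Sigma^{-1}$ a positive definite $q\times q$ matrix. Labels $c_1,\dots,c_p$ are drawn once, independently, from $\alpha$, and $C$ is the $p\times q$ matrix with $C_{jk}=1\{c_j=k\}$. Given the labels, the $n$ observations are independent, with

$$W_i\sim\mathcal N(0,\Sigma),\qquad Y_i\mid W_i\sim\mathcal N(\sqrt s\,CW_i+B^\top X_i,\;D).$$

The matrix $D$ is diagonal and unknown, with entries in $(0,\bar D]$ for a fixed $\bar D\ge1$. Projecting out the covariates only reduces $n$ by the rank of the design, so we take $B=0$. The *network* is the graph of the nonzero off-diagonal entries of $\Omega$.

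The known factor $s\in(0,1]$ sets the signal strength. We put

$$\lambda=nps^2,\qquad \mu=\min(ns,\lambda).$$

The signal is *weak* if $sp\le1$, so that the covariance of $Y_i$ has bounded operator norm. Then $\mu=\lambda$. The usual spiked scaling is $s=1/p$, where $\lambda=n/p$.

### 2.2 The tree index

Let $A=\mathrm{diag}(\alpha)$, $K=\Sigma A$ and $\langle f,g\rangle=f^\top Ag$. The *density* of a tree $T$ is

$$t(T,\theta)=\mathbb E\prod_{uv\in E(T)}\Sigma_{c_uc_v},$$

with independent labels on the vertices. To a rooted tree $S$ whose root has child subtrees $S_1,\dots,S_r$, attach the vector

$$f_S=(Kf_{S_1})\odot\cdots\odot(Kf_{S_r}),$$

with $f_\bullet=\mathbf 1$ for the single vertex. Let $F_m=\mathrm{span}\{f_S:|S|\le m\}$.

**Definition.** The *tree index* $m(\theta)$ is the least $m$ with $F_m=\mathbb R^q$, or $\infty$ if there is none.

We call $x=K\mathbf 1$ the vector of *degrees*, and say that $\theta$ is *separated* if its degrees are distinct. Clusters are then numbered by increasing degree. Since $F_m$ contains the entrywise powers of $x$ up to $x^m$, a separated parameter has $1\le m(\theta)\le q-1$.

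For a graph $G$, the parameters whose network is contained in $G$ form a convex set. Let $m(G)$ be the smallest index on this set. A rational function that is nonzero at one point of the set is nonzero almost everywhere. Hence almost every parameter with network $G$ has index $m(G)$. It is also separated, because some diagonal $\Omega$ gives distinct degrees.

### 2.3 Identifiability

**Proposition 2.1.** *Let $\theta$ be separated, with index $m$. Among parameters with $q$ clusters, $\theta$ is determined up to relabelling by the densities of the trees with at most $2m+1$ edges. It is not determined, even locally, by those with at most $2m$ edges.*

**Remark.** Counting parameters does not give this answer. For $q=5$ there are 19 parameters and 24 trees with one to six edges, yet Theorem 5.1 shows that seven edges are needed.

### 2.4 The minimax rate

Write $r_m=(p\lambda^{2m+1})^{-1/2}$.

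**Theorem 2.2.** *Let $\theta_0$ be separated, with index $m$, and let $\mathcal U$ be a sufficiently small neighbourhood of $\theta_0$. Uniformly over all $n,p,s$ with $sp\le1$ and $\lambda\le1$,*

$$\inf_{\hat\Omega}\ \sup_{\theta\in\mathcal U,\,D}\ \mathbb E\min\big(1,\|\hat\Omega-\Omega\|\big)\asymp\min(1,r_m).$$

*The upper bound is attained in $O(np)$ operations by an estimator that uses only $q$, $m$ and $s$. The lower bound holds even if $\alpha$ and $D=I$ are known.*

The lower bound comes from adding one latent factor, with loadings $g_{c_j}$, that is invisible to small trees.

**Proposition 2.3.** *Let $\theta$ be any parameter, let $m\ge1$, and suppose $\langle g,f\rangle=0$ for all $f\in F_{m-1}$. Let $\theta_u$ have proportions $\alpha$ and covariance $\Sigma+ugg^\top$. If $D=I$, then for all $n,p,s$ and $u\in[0,1]$ the laws of the data satisfy*

$$\mathrm{TV}(P_\theta,P_{\theta_u})\lesssim u\Big(\sqrt{p\lambda^{2m+1}}+\sqrt\lambda\Big).$$

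Two benchmarks put Theorem 2.2 in context.

**Proposition 2.4.**

*(i) If the labels are observed, the minimax risk of Theorem 2.2 has order $\min(1,r_0)$.*

*(ii) Let $D=I$. For all $s$, every estimated clustering $\hat c$ and all $k,k'$,*

$$\mathbb E\Big(\frac1p\sum_{j}\big(1\{c_j=k\}-\alpha_k\big)1\{\hat c_j=k'\}\Big)^2\lesssim\frac1p+\sqrt\mu .$$

Since $r_m=r_0\lambda^{-m}$, unknown clusters cost exactly a factor $\lambda^{-m}$. Part (ii) says that when $\mu\to0$, each estimated cluster of non-negligible size has the composition of a random set of variables. In the spiked scaling, with $n\le p$, we obtain the following.

| Task | Sample size | Error |
|---|---|---|
| Network, known clusters | $n\gg1$ | $n^{-1/2}$ |
| Network, unknown clusters | $n\gg p^{2m/(2m+1)}$ | $n^{-1/2}(p/n)^m$ |
| Clusters, better than chance | impossible for $n\ll p$ | |

**Remark.** Some asymmetry is necessary. If a nontrivial permutation of the clusters preserves $\theta$, it preserves every $f_S$, so $m(\theta)=\infty$. Proposition 2.3 then applies for every $m$, and rules out consistency near $\theta$ when $\lambda\le p^{-\delta}$, for any $\delta>0$.

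### 2.5 Comparison with factor analysis

In a factor model with arbitrary loadings, bounded spikes leave no outlying sample eigenvalue when $n/p$ is small (Baik et al., 2005; Paul, 2007), and they cannot be detected consistently (Onatski et al., 2014). Averages over the whole spectrum remain estimable for $n\ll p$ (Kong and Valiant, 2017), but they do not reveal finitely many spikes.

Here the spikes converge to the eigenvalues of $K$ when $s=1/p$, and the estimator below recovers all of them with $n\ll p$. The reason is that the row means carry a little information about each label, and tree statistics pool this information over the variables.

## 3. Inference strategy

### 3.1 Estimating tree densities

Given a tree $T$, split the rows into nearly equal blocks $I_a$, one for each edge $a$. Split the columns into nearly equal blocks $J_v$, one for each vertex $v$. Let $\hat t(T)$ be the average, over all choices of $i_a\in I_a$ and $j_v\in J_v$, of

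$$s^{-|T|}\prod_{a=uv\in E(T)}Y_{i_aj_u}Y_{i_aj_v}.$$

Summing from the leaves to the root takes two matrix–vector products per edge, hence $O(np)$ operations.

**Proposition 3.1.** *For all $s\le 1$ and $n,p>|T|$, the statistic $\hat t(T)$ is unbiased for $t(T,\theta)$, and*

$$\mathrm{Var}\,\hat t(T)\lesssim\frac1n+\frac1{p\min(1,\mu)^{|T|}} .$$

### 3.2 From densities to the network

We use the matrix pencil method of Gunderson et al. (2023), with all rooted trees in place of stars. Define three symmetric matrices, indexed by the rooted trees with at most $m$ edges:

$$M_0(S,S')=\langle f_S,f_{S'}\rangle,\quad M_1(S,S')=\langle f_S,x\odot f_{S'}\rangle,\quad M_2(S,S')=\langle f_S,Kf_{S'}\rangle .$$

Each entry is the density of a tree with at most $2m+1$ edges. For $M_0$ the two roots are merged, for $M_1$ a leaf is also attached to the merged root, and for $M_2$ the roots are joined by an edge. Replace these densities by their estimates and proceed as follows.

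1. Choose $Q$ whose $q$ columns span the leading eigenspace of $\hat M_0$ of dimension $q$, with $Q^\top\hat M_0Q=I$.
2. Let $v_1,\dots,v_q$ be orthonormal eigenvectors of $Q^\top\hat M_1Q$, ordered by increasing eigenvalue. Put $w_k=Qv_k$ and $a_k=(\hat M_0w_k)_\bullet$.
3. Return $\hat\alpha_k=a_k^2$, $\ \hat\Sigma_{kl}=w_k^\top\hat M_2w_l/(a_ka_l)$ and $\hat\Omega=\hat\Sigma^{-1}$.

If a step is undefined, return any value.

**Proposition 3.2.** *Let $\theta_0$, $m$ and $\mathcal U$ be as in Theorem 2.2. For all $n,p$ and $s\le1$, uniformly over $\theta\in\mathcal U$ and $D$,*

$$\mathbb E\min\big(1,\|\hat\alpha-\alpha\|+\|\hat\Omega-\Omega\|\big)\lesssim n^{-1/2}+\big(p\min(1,\mu)^{2m+1}\big)^{-1/2}.$$

This bound does not require weak signal. With Proposition 2.4(ii), it shows that the network is estimable before the clusters whenever $s=p^{-\gamma}$ with $\gamma>0$: take $\mu=p^{-\delta}$ with $\delta>0$ small.

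### 3.3 Model selection

Suppose only that $q\le\bar q$. For each $1\le j<\bar q$ with $r_j\le1$, form $\hat M_0$ from the rooted trees with at most $j$ edges, and count its eigenvalues above $\sqrt{r_j}$. Let $\hat q$ be the largest count and $\hat m$ the first $j$ that attains it. Run the estimator with $(\hat q,\hat m)$, and keep the edge $kl$ if $|\hat\Omega_{kl}|>\sqrt{r_{\hat m}}$.

**Proposition 3.3.** *Let $\theta$ be separated, with index $m$. Suppose $sp\le1$, $\lambda\le1$ and $r_m\to0$. With probability tending to one, $\hat q=q$, $\hat m=m$, and the selected network is the true one.*

## 4. Extension to zero-inflated data

Let $B=0$, and suppose that each $Y_{ij}$ is independently replaced by zero with an unknown probability $\kappa_j\le\bar\kappa<1$. Let $\hat z(T)$ be the fraction of nonzero terms in the average defining $\hat t(T)$. Replace $\hat t(T)$ by

$$\hat t(T)\big/\max\big(\hat z(T),(1-\bar\kappa)^{2|T|}\big).$$

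**Proposition 4.1.** *With this change, Theorem 2.2 and Propositions 3.2 and 3.3 hold for zero-inflated data, with constants that depend on $\bar\kappa$.*

## 5. Influence of the network structure

Let $R_m$ be the number of unlabelled rooted trees with at most $m$ edges, so that $R_0,R_1,\dots=1,2,4,8,17,37,\dots$. Otter (1948) proved that $R_m\asymp\rho^mm^{-3/2}$, with $\rho\approx2.956$. Put

$$m_q=\min\{m:R_m\ge q\}=\frac{\log q}{\log\rho}+O(\log\log q).$$

For a connected set $H$ of vertices of $G$, define

$$d(H)=2|H|-1+\#\{\text{edges with at least one end in }H\}.$$

A *bunch* of size $N$ and dimension $d$ is a family of $N$ disjoint connected sets that have the same outside neighbours and the same value $d(H)=d$. For example, the leaves attached to a hub form a bunch of dimension 2. Let

$$\Lambda(G)=\max_{\text{bunches}}N^{1/d}.$$

**Theorem 5.1.** *Let $G$ be a graph on $q\ge2$ vertices.*

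*(a) $m_q\le m(G)\le q-1$. The complete graph attains the lower bound and the empty graph the upper bound.*

*(b) If $G$ has a spanning tree of maximum degree $\Delta$, then $m(G)\le2(4\Delta+1)\lceil\log_2q\rceil$.*

*(c) For each $\varepsilon>0$, with constants depending only on $\varepsilon$,*

$$q^{-\varepsilon}\Lambda(G)\lesssim m(G)\lesssim q^{\varepsilon}\Lambda(G).$$

In the spiked scaling, part (a) gives the following thresholds for almost every parameter.

| $q$ | 2 | 3–4 | 5–8 | 9–17 | 18–37 |
|---|---|---|---|---|---|
| Threshold for $n$ | $p^{2/3}$ | $p^{4/5}$ | $p^{6/7}$ | $p^{8/9}$ | $p^{10/11}$ |

Sparse networks can be harder.

| Network | $m(G)$ |
|---|---|
| connected, bounded degree | $\asymp\log q$ |
| perfect matching | $q^{1/4+o(1)}$ |
| complete bipartite with $r$ hubs, $r$ fixed | $q^{1/(r+1)+o(1)}$ |
| star | $q^{1/2+o(1)}$ |
| empty | $q-1$ |

The same threshold governs exact recovery of the edges.

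**Corollary 5.2.** *Let $m=m(G)$ and let $\omega$ be the size of the largest clique of $G$. Suppose $sp\le1$ and $\lambda\le1$. For almost every $\theta$ with network $G$:*

*(i) if $p\lambda^{2m+1}\to\infty$, the method of Section 3.3 recovers $G$ with probability tending to one;*

*(ii) if $p\lambda^{2m+1}\to0$, $D=I$ and $m>m_\omega$, there are fixed parameters $\theta'$, arbitrarily close to $\theta$ and with strictly more edges, such that $\mathrm{TV}(P_\theta,P_{\theta'})\to0$.*

The condition $m>m_\omega$ holds for all triangle-free graphs with $q\ge3$, and for all graphs of bounded clique size once $q$ is large.

## 6. Discussion

A network between clusters can be recovered from data that carry no usable clustering. The cost is set by one integer, which measures how quickly rooted trees tell the clusters apart. Edges help: adding one never increases $m(G)$. The difficult networks are those with many small parts attached in the same way.

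Our statistical results keep $q$ fixed, and their constants can be very large when the degrees are close. For $sp\gg1$, Propositions 2.3 and 3.2 remain valid but no longer match. The alternatives in our lower bound add edges, so a known sparsity constraint might lower the threshold. We also leave open whether the variational algorithm of Tous and Chiquet (2025) is consistent anywhere in the range where clustering is impossible.

## Appendix A. Identifiability and upper bounds

### A.1 Proof of Proposition 2.1

Let $\Phi$ be the matrix with columns $f_S$, $|S|\le m$. It has rank $q$, and

$$M_0=\Phi^\top A\Phi,\qquad M_1=\Phi^\top A\,\mathrm{diag}(x)\Phi,\qquad M_2=\Phi^\top A\Sigma A\Phi .$$

Run the algorithm of Section 3.2 on these exact matrices. The square matrix $O=A^{1/2}\Phi Q$ is orthogonal, and $Q^\top M_1Q=O^\top\mathrm{diag}(x)O$. Since the degrees are distinct, $v_k=\pm O^\top e_k$, with $e_k$ the coordinate vector. Hence $\Phi w_k=\pm e_k/\sqrt{\alpha_k}$, which gives $a_k=\pm\sqrt{\alpha_k}$ and $w_k^\top M_2w_l=a_ka_l\Sigma_{kl}$. The algorithm therefore returns $\theta$.

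Suppose $\theta'$ has $q$ clusters and the same three matrices. Its matrix $\Phi$ has rank $q$, and its degrees are the same distinct eigenvalues. The algorithm then also returns $\theta'$, up to relabelling.

For the second claim, take $g\ne0$ orthogonal to $F_{m-1}$ and define $\theta_u$ as in Proposition 2.3. Its operator is $K_uf=Kf+u\langle g,f\rangle g$. By induction, $f_S$ does not depend on $u$ when $|S|\le m$. Deleting an edge of a tree $T$ leaves two rooted trees $S$ and $S'$, and

$$\frac{d}{du}t(T,\theta_u)=\sum_{\text{edges of }T}\langle g,f_S\rangle\langle g,f_{S'}\rangle,$$

with the vectors computed at $\theta_u$. If $|T|\le2m$, one of $S,S'$ has at most $m-1$ edges. Thus

$$\frac{d}{du}t(T,\theta_u)=0\qquad\text{whenever }|T|\le2m. \tag{1}$$

This uses only the orthogonality of $g$ to $F_{m-1}$. Since the trace of $\Sigma+ugg^\top$ increases with $u$, the parameter $\theta_u$ is not a relabelling of $\theta$ for $u>0$. ∎

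### A.2 Proof of Proposition 3.1

Given the labels, the rows are independent and $\mathbb E[Y_{ij}Y_{il}\mid c]=s\Sigma_{c_jc_l}$ for $j\ne l$. Each term of the average uses distinct rows and columns, so it has mean $t(T,\theta)$.

Consider two terms. Let $E'$ be the set of edges at which they use the same row, and $V'$ the set of vertices at which they use the same column. A fraction $O(n^{-|E'|}p^{-|V'|})$ of the pairs of terms has this pattern. If $E'$ and $V'$ are both empty, the terms are independent.

Otherwise, let $h$ be the number of incidences between $V'$ and $E'$. In the product of the two terms, $h$ entries of $Y$ appear twice and $4|T|-2h$ appear once. Given $W$ and $c$, the entries are independent, with mean $\sqrt sW_{ic_j}$ and second moment $sW_{ic_j}^2+D_{jj}$. The covariance of the two terms is therefore $O(s^{-h})$. So the variance is at most a constant times the largest value of

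$$\big(n^{|E'|}p^{|V'|}s^h\big)^{-1}.$$

If $V'$ is empty, the product in parentheses is at least $n$. Otherwise, at most $|V'|-1$ edges of $E'$ have both ends in $V'$, because $T$ is a tree. Assign one factor $p$ to each such edge. An edge of $E'$ then contributes $\lambda$, $ns$ or $n$, according as it has two, one or no ends in $V'$. At least one factor $p$ remains. The product is thus at least $p\min(1,\mu)^{|T|}$. ∎

### A.3 Proof of Proposition 3.2

The bound is trivial if $n\le2m+1$ or $p\le 2m+1$. Near $\theta_0$, the matrix $\Phi$ keeps rank $q$ and the degrees stay distinct. By A.1, the algorithm is exact on $\mathcal U$.

Its output does not depend on the choice of $Q$ or on the signs of the $v_k$. At $\theta_0$, the $q$-th eigenvalue of $M_0$ is positive and any further ones vanish. Moreover, $Q^\top M_1Q$ has simple eigenvalues and each $a_k$ is nonzero. The output is therefore a Lipschitz function of the densities on a fixed ball around those of $\theta_0$.

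Choose $\mathcal U$ so that its densities lie in the concentric ball of half the radius. If the estimated densities leave the larger ball, their error is bounded below, while the loss is at most 1. In all cases the loss is at most a constant times $\max_T|\hat t(T)-t(T,\theta)|$. Proposition 3.1 concludes. ∎

When $sp\le1$ and $\lambda\le1$, we have $\mu=\lambda$ and $n\ge p\lambda\ge p\lambda^{2m+1}$. This proves the upper bound in Theorem 2.2.

### A.4 Proof of Proposition 3.3

The assumption $r_m\to0$ forces $n,p\to\infty$. The matrix $M_0$ built at level $j$ has rank $\dim F_j$. Its entries involve trees with at most $2j$ edges, so it is estimated with error $O_P(r_j\sqrt\lambda)$. The ratio of this error to the threshold is $O_P(\sqrt{r_j\lambda})$.

Either $\lambda\le p^{-1/(4j+2)}$ or $r_j\le p^{-1/4}$. Hence $r_j\lambda\to0$ over the levels with $r_j\le1$. By Weyl's inequality, with probability tending to one no count exceeds $\dim F_j$. At $j=m$ the threshold tends to zero, so the count equals $q$. Thus $\hat q=q$ and $\hat m=m$.

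Finally, $\|\hat\Omega-\Omega\|=O_P(r_m)=o_P(\sqrt{r_m})$, and the nonzero entries of $\Omega$ are fixed. Thresholding therefore selects the true edges. ∎

### A.5 Proof of Proposition 4.1

Let $z(T)$ be the average of $\prod_v(1-\kappa_{j_v})^{\deg v}$ over the choices of columns. It is at least $(1-\bar\kappa)^{2|T|}$. We have $\mathbb E\hat t(T)=z(T)t(T,\theta)$ and $\mathbb E\hat z(T)=z(T)$.

The variance argument of A.2 is unchanged, since each conditional moment is only multiplied by $1-\kappa_j$. Two terms of $\hat z(T)$ are independent unless they share an entry, so $\mathrm{Var}\,\hat z(T)\lesssim1/(np)$. The corrected estimate therefore has mean squared error bounded as in Proposition 3.1, and A.3 and A.4 apply. The lower bound persists because inserting zeros at random cannot increase total variation. ∎

## Appendix B. Lower bounds

### B.1 A derivative bound

Use the set $\mathcal P$ of pairs $\{j,l\}$, $1\le j\le l\le p$, as coordinates on symmetric $p\times p$ matrices. Fix a test $\phi$ with values in $[0,1]$. Let $\Psi(\Gamma)$ be its expectation when the rows of $Y$ are independent $\mathcal N(0,I+s\Gamma)$. For $\mathbf e=(e_1,\dots,e_k)\in\mathcal P^k$, write $\partial_{\mathbf e}=\partial_{e_1}\cdots\partial_{e_k}$.

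**Lemma B.1.** *For every positive semidefinite $\Gamma$ and every real array $(a_{\mathbf e})_{\mathbf e\in\mathcal P^k}$,*

$$\Big|\sum_{\mathbf e}a_{\mathbf e}\,\partial_{\mathbf e}\Psi(\Gamma)\Big|\le2^kk!\,(\lambda/p)^{k/2}\|a\|.$$

*Proof.* The density $\varphi$ of $Y$ satisfies the heat equation

$$\partial_{\{j,l\}}\varphi=s\sum_{i=1}^n\frac{\partial^2\varphi}{\partial y_{ij}\partial y_{il}},$$

with an extra factor $1/2$ if $j=l$. Hence $\sum_{\mathbf e} a_{\mathbf e}\partial_{\mathbf e}\varphi=\tilde a\cdot\nabla^{2k}\varphi$, for a tensor $\tilde a$ with $\|\tilde a\|^2\le(ns^2)^k\|a\|^2$.

Since $\Gamma$ is positive semidefinite, $\varphi$ is the convolution of the standard Gaussian density $\varphi_0$ with a probability measure. Convolution contracts the $L^1$ norm. By Cauchy–Schwarz and the orthogonality of Hermite polynomials,

$$\|\tilde a\cdot\nabla^{2k}\varphi\|_{L^1}\le\|\tilde a\cdot\nabla^{2k}\varphi_0\|_{L^1}\le\sqrt{(2k)!}\,\|\tilde a\|.$$

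Finally, $\sqrt{(2k)!}\le2^kk!$ and $ns^2=\lambda/p$. ∎

### B.2 Proof of Proposition 2.3

The proof is an expansion in the style of Stein's method (Barbour, 1986). Step 3 discards subgraphs with matching moments, as in the low-degree arguments of Rush et al. (2023) and Skeja et al. (2026).

Fix $u$ and put $\Gamma(c)=C(\Sigma+ugg^\top)C^\top$, so that $\mathbb E_{\theta_u}\phi=\mathbb E\Psi(\Gamma(c))$. All constants below are uniform in $u$ and $\phi$. It suffices to prove

$$\Big|\frac d{du}\mathbb E\Psi(\Gamma(c))\Big|\lesssim\sqrt{p\lambda^{2m+1}}+\sqrt\lambda. \tag{2}$$

**Step 1: local arrays.** Call $\mathbf e\in\mathcal P^k$ *connected* if each pair after the first shares an index with an earlier pair. Let $V(\mathbf e)$ be its set of indices. There are $O(p^{k+1})$ connected sequences. Those with $|V(\mathbf e)|=k+1$ list the edges of a tree, and the others number $O(p^k)$.

A *local array of order $k$* is a family $a_{\mathbf e}(c)$, $\mathbf e\in\mathcal P^k$, with three properties: it is bounded by a constant, it vanishes unless $\mathbf e$ is connected, and $a_{\mathbf e}$ depends only on the labels in $V(\mathbf e)$. Put

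$$\mathcal E(a)=\mathbb E\sum_{\mathbf e}a_{\mathbf e}(c)\,\partial_{\mathbf e}\Psi(\Gamma(c)).$$

Lemma B.1 gives $|\mathcal E(a)|\lesssim\sqrt p\,\lambda^{k/2}$.

The derivative in (2) equals $\mathcal E(a)$ for the array $a_{\{j,l\}}=g_{c_j}g_{c_l}$, of order 1. So it is $O(\sqrt{p\lambda})$, which proves (2) when $\lambda$ exceeds any fixed positive constant. We may therefore assume that $\lambda$ is below a small constant.

**Step 2: resampling.** Let $a$ be a local array of order $k\le2m$. For each connected $\mathbf e$, obtain $c'$ from $c$ by redrawing the labels in $V(\mathbf e)$, and put $\Delta=\Gamma(c')-\Gamma(c)$. The entries of $\Delta$ are bounded by a constant $\sigma$. They vanish outside the pairs that meet $V(\mathbf e)$, of which there are at most $(k+1)p$. Since $c'$ and $c$ have the same law,

$$\mathbb E\big[a_{\mathbf e}(c)\,\partial_{\mathbf e}\Psi(\Gamma(c))\big]=\mathbb E\big[a_{\mathbf e}(c')\,\partial_{\mathbf e}\Psi(\Gamma(c)+\Delta)\big].$$

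Expand the right side in powers of $\Delta$ and sum over $\mathbf e$. This gives

$$\mathcal E(a)=\sum_{r\ge0}\frac{\mathcal E(a^{(r)})}{r!},\qquad a^{(r)}_{\mathbf e,e'_1,\dots,e'_r}(c)=\mathbb E\big[a_{\mathbf e}(c')\Delta_{e'_1}\cdots\Delta_{e'_r}\,\big|\,c\big]. \tag{3}$$

For each fixed $r$, the array $a^{(r)}$ is local of order $k+r$. The array $a^{(0)}=\mathbb Ea$ is deterministic.

To justify (3), note that, uniformly in $r$,

$$\|a^{(r)}\|\lesssim p^{(k+1)/2}\big(\sigma^2(k+1)p\big)^{r/2}.$$

Lemma B.1 and the inequality $(k+r)!/r!\le k!\,2^{k+r}$ give

$$\frac{|\mathcal E(a^{(r)})|}{r!}\lesssim\sqrt p\,\lambda^{k/2}\big(16\sigma^2(k+1)\lambda\big)^{r/2}. \tag{4}$$

The segment from $\Gamma(c)$ to $\Gamma(c')$ consists of positive semidefinite matrices. So for fixed $\mathbf e,c,c'$, the same calculation bounds the Lagrange remainder of order $r$ by a constant times $(16\sigma^2(k+1)\lambda)^{r/2}$. This tends to zero for small $\lambda$, which proves (3). Summing the tail with (4),

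$$\mathcal E(a)=\mathcal E(\mathbb Ea)+\sum_{r=1}^{2m-k}\frac{\mathcal E(a^{(r)})}{r!}+O\big(\sqrt{p\lambda^{2m+1}}\big).$$

Apply this identity to the initial array, then to every array $a^{(r)}$, $r\ge1$, that it produces, and so on. Orders strictly increase, so the number of applications depends only on $m$. We obtain

$$\frac d{du}\mathbb E\Psi(\Gamma(c))=\sum_{k=1}^{2m}\mathcal E(b^{(k)})+O\big(\sqrt{p\lambda^{2m+1}}\big), \tag{5}$$

where the $b^{(k)}$ are deterministic local arrays that do not depend on $\Psi$.

**Step 3: the tree terms cancel.** The same manipulations apply when $\Psi$ is a polynomial of degree at most $2m$. All discarded terms then vanish, so (5) holds without error.

For a tree $T$ with vertices in $\{1,\dots,p\}$ and $1\le|T|\le2m$, let $\beta(T)$ be the sum of $b^{(|T|)}_{\mathbf e}$ over the orderings $\mathbf e$ of its edges. Take $\Psi(\Gamma)=\prod_{e\in E(T)}\Gamma_e$, whose expectation is $t(T,\theta_u)$. By (1) and (5),

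$$0=\sum_{T'}\beta(T')\ \mathbb E\prod_{e\in E(T)\setminus E(T')}\Gamma_e(c),$$

where $T'$ runs over the subtrees of $T$ with at least one edge. The coefficient of $\beta(T)$ is 1. By induction on $|T|$, every $\beta(T)$ is zero.

**Step 4: conclusion.** Return to the function $\Psi$ defined by the test. Partial derivatives commute, so Step 3 shows that the sequences listing a tree contribute nothing to (5). The remaining part of $b^{(k)}$ has $O(p^k)$ bounded entries. By Lemma B.1 it contributes $O(\lambda^{k/2})=O(\sqrt\lambda)$. This proves (2). Integrating in $u$ and maximizing over $\phi$ completes the proof. ∎

### B.3 The lower bound in Theorem 2.2

Take $\theta=\theta_0$ and $g\ne0$ orthogonal to $F_{m-1}$. Since $\langle g,\mathbf 1\rangle=0$, the parameter $\theta_u$ has the same degrees as $\theta_0$, and hence the same numbering of clusters. Its precision matrix is

$$\Omega_u=\Omega_0-\frac{u}{1+u\,g^\top\Omega_0g}\,(\Omega_0g)(\Omega_0g)^\top, \tag{6}$$

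so $\|\Omega_u-\Omega_0\|\asymp u$.

Let $u=\delta\min(1,r_m)$, with $\delta$ a small constant. Then $\theta_u\in\mathcal U$, and Proposition 2.3 gives $\mathrm{TV}(P_{\theta_0},P_{\theta_u})\le1/2$. Le Cam's two-point bound shows that the minimax risk is at least a constant times $u$. ∎

### B.4 Proof of Proposition 2.4

(i) Given the labels, Lemma B.1 with $k=1$ bounds the total variation between $\theta_0$ and $\theta_u$ by $O(u\sqrt{p\lambda})$. The lower bound follows as in B.3.

For the upper bound, except with probability $O(1/p)$, each cluster $k$ has at least $\max(2,\alpha_kp/2)$ members. Split it into two halves, whose means in row $i$ are $U_{ik}$ and $U'_{ik}$. Given the labels, $(ns)^{-1}\sum_iU_{ik}U'_{il}$ is unbiased for $\Sigma_{kl}$, with variance $O((s+1/p)^2/(ns^2))=O(r_0^2)$. Symmetrize and invert.

(ii) Changing one label changes $C\Sigma C^\top$ by $O(\sqrt p)$ in norm. By Lemma B.1, it changes the conditional law of $Y$ by $O(\sqrt\lambda)$ in total variation. Given $W$, it only shifts the mean of one column, so the change is also $O(\sqrt{ns})$. Hence it is $O(\sqrt\mu)$.

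Put $\xi_j=1\{c_j=k\}-\alpha_k$ and expand the square. The diagonal terms contribute at most $1/p$. For $j\ne l$, the expectation of $\xi_j\xi_l1\{\hat c_j=\hat c_l=k'\}$ would vanish if the data were generated with an independent copy of $c_j$. It is therefore $O(\sqrt\mu)$. ∎

## Appendix C. The tree index of a graph

### C.1 A weak-coupling lemma

For an array $b=(b_{kl})_{k\ne l}$, define $(\mathcal Lf)_k=\sum_lb_{kl}(f_l-f_k)$. Call $b$ *admissible* if it vanishes outside the edges of $G$, and the vertices can be split into ordered pieces such that:

- there are positive weights $a_k$ with $a_kb_{kl}=a_lb_{lk}$ inside each piece;
- $b_{kl}=0$ whenever $k$ lies in an earlier piece than $l$.

A *formula* is built from $\mathbf 1$ and some given vectors by linear combinations, entrywise products and applications of $\mathcal L$. The vector $\mathbf 1$ has *cost* 0, and each given vector has cost 1. Costs add under products, increase by 1 under $\mathcal L$, and take the maximum under linear combinations.

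**Lemma C.1.** *Let $b$ be admissible.*

*(i) If the formulas of cost at most $m$ in one vector $x$ span $\mathbb R^q$, then $m(G)\le m$.*

*(ii) If the formulas of cost at most $m$ in two vectors $\chi,y$ span $\mathbb R^q$, and $\chi$ takes at most $R$ values, then $m(G)\le2Rm$.*

*Proof.* (i) Spanning is witnessed by a determinant, so it survives small perturbations. Multiply the weights of the $i$-th piece by $\delta^i$. Whenever $k$ is in an earlier piece than $l$, redefine $b_{kl}=a_lb_{lk}/a_k$. These new entries tend to zero with $\delta$. We may thus assume that $\alpha_kb_{kl}$ is symmetric for a positive probability vector $\alpha$. Adding a constant to $x$, we may also assume $x>0$.

Let $\Omega_\eta$ have off-diagonal entries $-\eta\alpha_kb_{kl}/(x_kx_l)$, with its diagonal chosen so that $\Omega_\eta x=\alpha$. Its network is contained in $G$. It is positive definite for small $\eta$, since $\Omega_0=\mathrm{diag}(\alpha_k/x_k)$.

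The operator $K_\eta=\Omega_\eta^{-1}A$ satisfies $K_\eta\mathbf 1=x$, and its off-diagonal entries are $\eta b_{kl}+O(\eta^2)$. Therefore

$$\mathcal L_\eta=\eta^{-1}\big(K_\eta-\mathrm{diag}(x)\big)\longrightarrow\mathcal L .$$

At the parameter $(\alpha,\Omega_\eta)$ we have $x\in F_1$, $K_\eta F_i\subseteq F_{i+1}$ and $F_i\odot F_j\subseteq F_{i+j}$. So every formula of cost at most $m$, with $\mathcal L_\eta$ in place of $\mathcal L$, belongs to $F_m$. These formulas span $\mathbb R^q$ for small $\eta\neq 0$.

(ii) Let $\psi$ be a polynomial of degree less than $2R$ with $\psi=0$ and $\psi'=1$ at every value of $\chi$. Put $x=\chi+\eta y$. As $\eta\to0$, $x\to\chi$ and $\psi(x)/\eta\to y$. Substitute these expressions for $\chi$ and $y$, and apply (i). ∎

### C.2 Proof of Theorem 5.1(a)

The lower bound follows from $\dim F_m\le R_m$, and the upper bound from Section 2.2. For the empty graph, $K=\mathrm{diag}(x)$ and $f_S=x^{|S|}$, so the index is $q-1$.

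For the complete graph, list the rooted trees by nondecreasing size, and index the vertices by the first $q$ of them, $S_1,\dots,S_q$. Each has at most $m_q$ edges. Let $b_{kl}$ be the number of child subtrees of the root of $S_k$ that are isomorphic to $S_l$. This array is strictly lower triangular, so it is admissible with singleton pieces.

With $x=b\mathbf 1$, we have $bf=x\odot f+\mathcal Lf$. The vector $f_S$, computed with $b$ in place of $K$, is thus a formula of cost $|S|$. By induction, its $k$-th entry counts the maps from $S$ to $S_k$ that send the root to the root and children to children.

We now use the argument of Lovász (1967), applied to rooted trees by Dell et al. (2018). Classifying the maps by their image gives

$$(f_{S_i})_k=\sum_{l\le q}\mathrm{surj}(S_i,S_l)\,\mathrm{sub}(S_l,S_k).$$

Here $\mathrm{surj}$ counts the surjective maps, and $\mathrm{sub}$ counts the subtrees of $S_k$ that contain its root and are isomorphic to $S_l$. Both matrices are triangular with positive diagonal. Hence $f_{S_1},\dots,f_{S_q}$ span $\mathbb R^q$, and Lemma C.1(i) concludes. ∎

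### C.3 Proof of Theorem 5.1(b)

Root the spanning tree. Put $b_{kl}=1$ if $l$ is the parent of $k$, and $b_{kl}=0$ otherwise. This array is admissible. The operator $I+\mathcal L$ evaluates a vector at the parent, the root being its own parent.

Let $h=\lceil\log_2q\rceil$, and give each vertex a distinct binary number with $h$ digits. Give the root a colour of its own. Colour any other vertex, at depth $jh+i$ with $0\le i<h$, by three data:

- its rank among its siblings;
- whether $i=0$;
- digit $i$ of the number of its ancestor at depth $jh$ (itself if $i=0$).

This uses at most $R=4\Delta+1$ colours. Encode them as the values of $x$.

The colours of a vertex and of its next $2h-1$ ancestors determine that vertex. If the root appears among them, follow the sibling ranks down from the root. Otherwise, these depths contain a full block $jh,\dots,jh+h-1$, which the markers locate. Its digits identify the ancestor at depth $jh$, and the sibling ranks lead down from there.

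The indicator of a colour costs at most $R-1$. Alternating multiplication by such indicators with $I+\mathcal L$ gives the indicator of any vertex, at cost at most $2hR$. Apply Lemma C.1(i). ∎

### C.4 Proof of Theorem 5.1(c)

In this subsection, constants depend only on $\varepsilon$.

**Lower bound.** Take a bunch of size $N$ and dimension $d$. If $d>1/\varepsilon$, then $N^{1/d}\le q^\varepsilon\le q^\varepsilon m(G)$.

Otherwise, the members and their common set $J$ of outside neighbours have bounded size. Keeping a fixed fraction of the members, we may assume that they are isomorphic, including their attachments to $J$. Let $L=K^{-1}=A^{-1}\Omega$. The rows of $L(Kf)=f$ indexed by a member $H$ give

$$(Kf)_H=L_{HH}^{-1}f_H-L_{HH}^{-1}L_{HJ}(Kf)_J .$$

The vector $(Kf)_J$ is the same for all members. By induction on $S$, the value of $f_S$ at a given position of $H$ is a polynomial of degree at most $|S|$ in the entries of $L_{HH}^{-1}$ and $L_{HH}^{-1}L_{HJ}$. Its coefficients do not depend on $H$.

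Fix a position $o$. Those entries are rational functions, with bounded degree and a common nonzero denominator, of $d$ numbers. These numbers are the ratios $\alpha_k/\alpha_o$ for $k\in H\setminus\{o\}$, and the ratios $\Omega_{kl}/\alpha_o$ for the diagonal entries and the edges that meet $H$. After clearing the denominator, the restriction of $F_m$ to the vertices in position $o$ consists of values of polynomials of degree $O(m)$ in $d$ variables. Its dimension is $O(m^d)$, so $N\lesssim m(G)^d$.

**Upper bound.** Let $h=\lceil2/\varepsilon\rceil$. We construct $b$, $\chi$ and $y$ for Lemma C.1(ii).

*Pieces.* Choose a maximal family of disjoint connected sets of size $h$, and call them *large pieces*. The components of the remaining graph are the *small pieces*. They have fewer than $h$ vertices, and their outside neighbours lie in large pieces.

For each small piece, select $h$ of its outgoing edges, or all of them if there are fewer, and call these its *ports*. Large pieces have no ports. In each piece, number the vertices and choose a spanning tree with root $o$.

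The *type* of a piece consists of its numbered graph, its rooted spanning tree and its number of ports. Let $\chi$ encode the type of the piece and the position of the vertex in it, so that $\chi$ takes boundedly many values. Call two pieces *similar* if they have the same type and their ports join the same positions to the same outside vertices.

*Readings.* The array $b$ will be positive on the edges inside pieces and on the ports, oriented out of the small piece. It will be zero elsewhere. Let $\pi_k$ be the product of $b$ along the tree path from $o$ to $k$. The *readings* of a piece are:

- $\pi_k$ for each $k\ne o$, and $\pi_ky_k$ for each $k$;
- $\pi_kb_{kl}$ for each internal edge, taken in one orientation, towards the root for tree edges;
- $\pi_kb_{kl}$ for each port $kl$.

Any positive readings can be realized with $b$ admissible. Indeed, they determine $y$, the port weights, both orientations of each tree edge, and one orientation of each other internal edge. The tree edges determine the weights $a_k$ up to scale, and $a_kb_{kl}=a_lb_{lk}$ fixes the remaining orientations. Order the large pieces first.

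Give similar pieces distinct vectors of readings, with entries in $\{1,\dots,r\}$. Here $r=\lceil q^{1/h}\rceil$ for large pieces, and $r=\lceil\max(q^{1/h},\Lambda(G))\rceil$ for small pieces. This is possible when there are at least $h$ readings, since $r^h\ge q$. If there are $d<h$ readings, the pieces are small and all their outgoing edges are ports. The similar pieces then form a bunch of dimension $d$, so there are at most $\Lambda(G)^d\le r^d$ of them.

*Isolating the vertices.* Fix a type, and let $P_k$ be the indicator of position $k$ in the pieces of this type. It is a polynomial in $\chi$, so it has bounded cost. For adjacent positions $k,l$, the formula

$$P_k\odot\mathcal L(P_l\odot f)$$

equals $b_{kl}f_l$ at position $k$ of each such piece, and zero elsewhere. Composing these operations along the spanning tree places any reading, other than a port reading, at the roots of the pieces of this type. The cost is bounded.

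Let $H$ be a large piece. For each reading, apply the Lagrange polynomial on $\{0,\dots,r\}$ that equals 1 at the value of $H$ and 0 at the other points. The product of the results with $P_o$ is the indicator of the root of $H$, and it costs $O(q^{1/h})$. If $l$ is the parent of $k$ in $H$, then

$$P_k\odot\mathcal Le_l=b_{kl}e_k,$$

where $e_l$ is the indicator of the vertex $l$. So every vertex of a large piece has an indicator of cost $O(q^{1/h})$.

Now let $H$ be a small piece. For a port from position $k$ to an outside vertex $l$, transport $P_k\odot\mathcal Le_l$ to the roots. At cost $O(q^{1/h})$, this gives the port reading on the pieces of this type that have this port, and zero on the others. A piece of the same type that has all the ports of $H$ is similar to $H$. The same product of Lagrange polynomials therefore isolates the root of $H$, and the other vertices follow as before. The cost is

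$$O(rq^{1/h})=O\big(q^{2/h}\Lambda(G)\big)=O\big(q^\varepsilon\Lambda(G)\big).$$

Lemma C.1(ii) concludes. ∎

### C.5 Proof of Corollary 5.2

Part (i) is Proposition 3.3. For (ii), let $H$ be a clique of $G$. Consider a parameter whose only edges lie in $H$, and which is generic on $H$. Then $K$ is block diagonal and invertible, and $m-1\ge m_\omega\ge m_{|H|}$. By Theorem 5.1(a), or directly if $|H|=1$, the restriction of $KF_{m-1}$ to $H$ is all of $\mathbb R^H$. This is a rank condition, so it holds for all cliques at almost every $\theta$ with network $G$.

At such a $\theta$, take $g\ne0$ orthogonal to $F_{m-1}$, and put $v=\Omega g\ne0$. For $f\in F_{m-1}$ we have $v^\top Kf=\langle g,f\rangle=0$, so $v$ cannot be supported on a clique. Hence $v_kv_l\ne0$ for some non-adjacent $k\ne l$.

By (6), for small $u>0$ the network of $\theta_u$ contains $G$ and the new edge $kl$. Finally, $p\lambda^{2m+1}\to0$ implies $\lambda\to0$, so Proposition 2.3 gives $\mathrm{TV}(P_\theta,P_{\theta_u})\to0$. ∎
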